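# QUANTUM FAST-FORWARDING OF MDPS WITH HÖLDER TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many quantum queries are needed to sample the state of a Markov decision process (MDP) after $t$ steps of a stationary policy. A recent quantum online algorithm for continuous state spaces performs this task in every round, with $O(t)$ queries. We work in its setting. There are $A$ actions, the state space $[0,1]^d$ is discretized by a finite net, transitions are $(L,\alpha)$-Hölder in $\ell_1$, and the transition oracle can be inverted. Fix $d$ and $\alpha\le1$, and let $N=A(1+L^{d/\alpha})$. We show that $\tilde O(N^{9/2}\sqrt t)$ expected queries suffice, with polylogarithmic dependence on the total variation error. The bound is independent of the net and assumes neither reversibility nor mixing. Conversely, if the net is fine enough and $N$ exceeds a constant, quantum algorithms need $\Omega(\min\{t,\sqrt{Nt}\})$ queries and classical algorithms need $\Omega(t)$. For fixed parameters in this range, the quantum complexity is therefore $\tilde\Theta(\sqrt t)$ in every dimension. The exact power of $N$ remains open. Our main tool is a stability theorem for predicting time $t$ from the statistics of trajectories of logarithmic length.

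## 1 INTRODUCTION

**Markov decision processes.** Once a stationary policy $\pi$ is fixed, an MDP becomes a Markov chain. Let $d_\pi^{(t)}$ be the law of its state after $t$ transitions. The chain may be nonreversible, periodic or reducible, and its behaviour at time $t$ may depend on transitions of probability $1/t$. On continuous state spaces, a standard assumption is that nearby states have close transition laws in $\ell_1$ [1, 2].

**Sampling via quantum access.** The quantum online algorithm of [1] draws a sample from $d_\pi^{(t)}$ in round $t$. It uses the Classical Sampling via Quantum Access (CSQA) procedure of [3], which applies the transition oracle once per step [1, Lemma 5]. Over $T$ rounds, these calls cost $\Theta(T^2)$ queries. We ask how far this lemma can be improved under the Hölder assumption that [1] already makes.

Learning a discretized model does not give an improvement by the usual argument. Rounding errors are bounded step by step, so one needs mesh about $t^{-1/\alpha}$. The model then has about $t^{d/\alpha}\ge t$ states.

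**Our contribution.** Fix $d$ and $\alpha\le 1$, and let $N=A(1+L^{d/\alpha})$. For Hölder transitions and an invertible oracle, we prove the following.

- One can sample from $d_\pi^{(t)}$ within total variation distance $\epsilon$ using $N^{9/2}\sqrt t\,\mathrm{polylog}(Nt/\epsilon)$ expected queries, on any finite net (Theorem 3 and Corollary 1). For fixed $N$, the sampling cost in [1] drops to $\tilde O(T^{3/2})$.
- For a partition of the state-action pairs into $O(N)$ cells, the law of the current cell can be estimated to $\ell_1$ error $\epsilon$, at all times up to $t$ simultaneously, with $\tilde O(N^{7/2}\sqrt t/\epsilon)$ queries (Theorem 2).
- On fine enough nets, and for $N$ above a constant, sampling needs $\Omega(\min\{t,\sqrt{Nt}\})$ quantum queries or $\Omega(t)$ classical queries. Estimation needs $\Omega(\sqrt t/\epsilon)$ quantum queries (Theorem 4). Thus the exponents of $t$ and $\epsilon$ above are optimal, and polynomial dependence on $N$ is necessary.

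The algorithm keeps a partition that does not depend on $t$, and compensates for its coarseness with a memory of logarithmic length. The main difficulty is that amplitude estimation with $\sqrt t$ queries gives accuracy $t^{-1/2}$, while the fitted model must be run for $t$ steps. We show that this accuracy suffices if the short trajectories start from states that are typical for the chain. We then find such states by induction on the time scale.

**Related work.** The closest result is the quantum fast-forwarding of Apers and Sarlette [4]. For a reversible chain with discriminant matrix $D$, it prepares a state proportional to $D^tv$ with $\tilde O(\sqrt t/\|D^tv\|_2)$ walk steps. The normalization can depend on the number of states, and measuring the output does not in general give the law at time $t$. Work on nonreversible chains [5, 6, 7] concerns other tasks or special families. We know of no earlier $o(t)$-query sampler for the present class. The memory equation we fit is the discrete Mori–Zwanzig equation from molecular simulation [11, 12]. Appendix A gives further comparisons and credits.

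## 2 PRELIMINARIES

**Notations.** Measures are row vectors and functions are column vectors. Functions may be complex-valued. We write $\nu(v)=\sum_x\nu(x)v(x)$ and $\mathrm{Var}_\nu(v)=\nu(|v-\nu(v)|^2)$. The point mass at $x$ is $\mathbf e_x$, the indicator of a set $c$ is $\mathbb 1_c$, and $(\cdot)_+$ is the positive part. The notation $\tilde O$ hides powers of $\log(Nt/(\epsilon\delta))$.

**Computational model.** A sampling oracle for a chain $P$ on a finite set is a unitary that acts as
$$|x\rangle|\bar0\rangle\mapsto|x\rangle\sum_{x'}\sqrt{P(x,x')}\,|x'\rangle|\mathrm{garbage}(x,x')\rangle .$$
A query is one use of the oracle or its inverse, possibly controlled. Inverse queries are also used by the estimation subroutines of [1]. We count queries only. A classical randomized procedure that makes at most $k$ transitions can be run coherently with $O(k)$ queries by keeping all its registers.

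**Quantum subroutines.** We need only amplitude estimation and amplification.

**Fact 1** ([13]). *Suppose a circuit succeeds with probability $p$.*

*(a) With $O(\xi^{-1}\log\frac1\delta)$ uses of the circuit and its inverse, one obtains $\tilde p\ge0$ with $|\tilde p-p|\le\xi\sqrt p$, except with probability $\delta$.*

*(b) If $p\ge p_0$, then $O(p_0^{-1/2}\log\frac1\delta)$ uses give a draw from the output conditioned on success, except for a reported failure of probability $\delta$.*

For the form stated in (a), estimate $\sqrt p$ to within $\xi/3$, replace the estimate by zero if it is at most $2\xi/3$, and square it.

## 3 MARKOV DECISION PROCESSES

Let $\mathcal X=[0,1]^d$ with the maximum norm, and let $\mathcal A$ be a set of $A$ actions. Rewards play no role. We use only the transition part of Assumption 2 in [1].

**Assumption 1.** *For known $L>0$ and $\alpha\in(0,1]$, and for all $x,x',a$,*
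$$\|p(\cdot|x,a)-p(\cdot|x',a)\|_1\le L|x-x'|^\alpha .$$

Fix a finite net $\mathcal S\subset\mathcal X$, a stationary policy $\pi$ on $\mathcal S$, and a start state, all known. In state $s$, one draws $a\sim\pi(\cdot|s)$, draws $x\sim p(\cdot|s,a)$, and moves to the net point nearest to $x$. This is the process simulated by CSQA, and $d_\pi^{(t)}$ is its law after $t$ transitions. The pairs $(s,a)$ form a Markov chain, whose sampling oracle costs one call to the transition oracle $\mathcal O_p$ of [1].

### 3.1 Cell structures

Throughout, $\kappa=2^{-14}$. We do not optimize constants.

**Definition 1** (Cell structure). *An $N$-cell structure for a finite chain $P$ is a partition of its states into $N$ cells, with an anchor $y_c\in c$ in each cell $c$, such that*
$$\tfrac12\|P(x,\cdot)-P(x',\cdot)\|_1\le\kappa\quad\text{whenever $x$ and $x'$ share a cell.}$$

**Lemma 1.** *Under Assumption 1, the state-action chain has a known cell structure with at most $A\lceil(L/(2\kappa))^{1/\alpha}\rceil^d$ cells, for every net and every stationary policy.*

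*Proof.* Divide $\mathcal X$ into cubes of side at most $(2\kappa/L)^{1/\alpha}$, and group the pairs $(s,a)$ by cube and action. Rounding to the net and drawing the next action cannot increase $\ell_1$ distance. ∎

From now on, $P$ is any finite chain with a known $N$-cell structure and a known initial law. For a measure $\nu$, let $\bar\nu$ be its vector of cell masses.

We adjoin two states $\diamond$ and $\star$, each forming its own cell. From $\diamond$ the chain moves according to the initial law. From $\star$ it moves to $\diamond$ with probability $1/2$, and otherwise to a uniformly random anchor of an original cell. No state moves to $\star$. After renaming $N+2$ as $N$ and $t+1$ as $t$, our target is $\mu_t$, where $\mu_j=\mathbf e_\diamond P^j$. In the analysis we discard states that cannot be reached from $\star$.

## 4 EXTRAPOLATION FROM SHORT TRAJECTORIES

Fix $\epsilon\in(0,1/2)$ and a sufficiently large absolute constant $C_0$. Set
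$$K=\lceil C_0\log(Nt/\epsilon)\rceil,\qquad \epsilon_0=\epsilon/(100K).$$
A *scale* is a number $\tau$ with $K\le\tau\le\max\{K,2t\}$. At scale $\tau$, define
$$\gamma=e^{-1/\tau},\qquad r=e^{-2/(3\tau)},\qquad G_z=(I-zP)^{-1},$$
$$\lambda=(1-\gamma)\mathbf e_\star G_\gamma,\qquad\lambda'=(1-r)\mathbf e_\star G_r .$$
Thus $\lambda$ is the discounted occupation measure at scale $\tau$, and $\lambda'$ is the one at scale $3\tau/2$. Let $\lambda_c=\lambda(\cdot\,|\,c)$, and put
$$\|v\|^2=\lambda(|v|^2),\qquad q_k(v)^2=\|v\|^2-r^{2k}\|P^kv\|^2,\qquad q=q_K .$$
The norm $q_k$ measures how much of $v$ is dissipated in $k$ steps. We will bound estimation errors by this dissipation, whose sum over time telescopes.

### 4.1 Restart laws

A *restart law* $\rho$ assigns to each cell $c$ a probability distribution $\rho_c$ on $c$. Let $\mathcal U\cong\mathbb C^N$ be the space of functions that are constant on cells. Define
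$$Jv(x)=\rho_c(v)\quad(x\in c),\qquad E=(I-J)P .$$

**Definition 2** (Good restart law). *The law $\rho$ is good at scale $\tau$ if every $u\in\mathcal U$ satisfies*
$$\|E^ku\|\le8^{-k}q(u)\qquad(k\ge1),\tag{1}$$
$$\sum_c\lambda(c)\,\mathrm{Var}_{\rho_cP^k}(u)\le1300NK^2\,q_k(u)^2\qquad(1\le k\le K).\tag{2}$$

A short list of stored states is enough to form a good law. The proof is in Appendix B.

**Lemma 2.** *For each cell $c$, let $\nu_c\le3\lambda_c$ be a probability distribution, and let $\rho_c$ be the empirical law of $M=2^{15}NK^2$ independent draws from $\nu_c$. Then $\rho$ is good with probability at least $1-1/(50K)$.*

### 4.2 The memory equation

Let $F_k$ be the restriction of $JP^k$ to $\mathcal U$. Its entry $F_k(c,c')=(\rho_cP^k)(c')$ is the probability of being in $c'$ after $k$ steps from $\rho_c$. In particular, $F_j(\diamond,\cdot)=\bar\mu_j$.

Given estimates $\hat F_1,\dots,\hat F_K$, set $\hat F_0=I$ and define
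$$\hat B_k=\hat F_k-\sum_{l=1}^{k-1}\hat B_l\hat F_{k-l}\quad(1\le k\le K),\qquad \hat F_j=\sum_{l=1}^K\hat B_l\hat F_{j-l}\quad(j>K).\tag{3}$$
Write $\hat B(z)=\sum_{l=1}^K z^l\hat B_l$. The following stability theorem is proved in Appendix C.

**Theorem 1** (Stability of extrapolation). *Let $\rho$ be good at scale $\tau$, and let $h=\epsilon_0/(C_0K^3N\sqrt\tau)$. Suppose that for $1\le k\le K$, every row of $\hat F_k$ sums to one and satisfies*
$$\sum_{c'}\frac{(\hat F_k(c,c')-F_k(c,c'))^2}{F_k(c,c')}\le h^2,\tag{4}$$
*with the convention $0/0=0$. Then:*

*(a) $\|\hat F_j(\diamond,\cdot)-\bar\mu_j\|_1\le\epsilon_0$ for every $j\le\tau$.*

*(b) The numbers $w_c=(1-r)(I-\hat B(r))^{-1}(\star,c)$ are well defined, and $|w_c-\lambda'(c)|\le\epsilon_0\lambda'(c)$ for every cell $c$.*

The relative error in (b) matters, because a cell of mass about $1/\tau$ can determine the future of the chain.

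## 5 QUANTUM ALGORITHM FOR FAST-FORWARDING MDPS

Theorem 1(b) gives the cell masses at the next scale. The next lemma turns cell masses into a good restart law, which closes the induction.

**Lemma 3.** *Given numbers $w_c$ with $|w_c-\lambda(c)|\le\lambda(c)/(100K)$ for all $c$, a quantum algorithm with $\tilde O(N^{5/2}\sqrt\tau)$ queries outputs $M$ states in each cell. Their empirical laws form a good restart law at scale $\tau$ with probability at least $1-1/(20K)$.*

**Algorithm 1** Quantum extrapolation of cell probabilities

**Input:** Sampling oracle, cell structure, horizon $t$, error $\epsilon$.

1. Set $\tau=K$. Obtain estimates $w_c$ of $\lambda(c)$, with relative error $1/(100K)$, by direct simulation and Fact 1(a).
2. Construct a restart law $\rho$ from $w$ by Lemma 3.
3. Estimate $F_1,\dots,F_K$ to accuracy (4) by Fact 1(a). Compute $\hat B_1,\dots,\hat B_K$ by (3).
4. If $\tau<t$, compute $w$ as in Theorem 1(b), replace $\tau$ by $3\tau/2$, and return to Line 2.

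**Output:** The recurrence (3), which specifies $\hat F_j(\diamond,\cdot)$ for all $j\le t$.

**Theorem 2** (Estimation). *Let $P$ be a finite chain with a known $N$-cell structure, a known initial law and a sampling oracle. For $\epsilon,\delta\in(0,1/2)$, a quantum algorithm with $\tilde O(N^{7/2}\sqrt t/\epsilon)$ queries estimates all of $\bar\mu_0,\dots,\bar\mu_t$, each to $\ell_1$ error $\epsilon$, with probability at least $1-\delta$.*

Lemma 3 and Theorem 2 are proved in Appendix D. To sample an actual state, we simulate only the last $O(\log\frac1\epsilon)$ steps and correct the cell masses after each one. We refine the estimates only when a random decision requires it. Appendix E shows that this gives the following result.

**Theorem 3** (Sampling). *Under the hypotheses of Theorem 2, a quantum algorithm outputs a state whose law is within total variation distance $\epsilon$ of $\mu_t$. Its expected number of queries is $N^{9/2}\sqrt t\,\mathrm{polylog}(Nt/\epsilon)$.*

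**Corollary 1.** *Fix $d,\alpha,L,A$ and suppose Assumption 1 holds. On every finite net and for every stationary policy, $d_\pi^{(t)}$ can be sampled to error $\epsilon$ with $\sqrt t\,\mathrm{polylog}(t/\epsilon)$ expected queries. The CSQA calls in $T$ rounds of the algorithm of [1] can be replaced by calls using $\tilde O(T^{3/2})$ expected queries in total. This changes the law of the whole run by at most $1/T$ in total variation.*

*Proof.* Combine Lemma 1 and Theorem 3. For the second claim, use error $T^{-2}$ in each call and couple the two runs call by call. ∎

## 6 LOWER BOUNDS

Say that a net is *$n_L$-rich* if it contains distinct points $\bot$ and $x_{g,a}$, for $1\le g\le n_L$ and $a\in\mathcal A$, such that
$$|x_{g,a}-x_{g',a}|\ge2(4/L)^{1/\alpha}\qquad(g\ne g').$$
For fixed $d$ and $\alpha$, every sufficiently fine net is $n_L$-rich for some $n_L=\Theta(1+L^{d/\alpha})$. Indeed, one can take $A$ net points near each point of a grid with spacing $3(4/L)^{1/\alpha}$. Then $An_L$ has the same order as the bound in Lemma 1.

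**Theorem 4.** *Suppose the net is $n_L$-rich, $An_L\ge4$ and $t\ge10$. There are a deterministic policy and a start state for which the following hold in the worst case over MDPs satisfying Assumption 1, even for oracles without garbage.*

*(a) Sampling $d_\pi^{(t)}$ within total variation distance $1/20$ needs $\Omega(\min\{t,\sqrt{An_Lt}\})$ expected quantum queries.*

*(b) The same task needs $\Omega(t)$ expected queries to a classical generative model.*

*(c) For $\epsilon\le1/100$, estimating the cell probabilities at time $t$ to $\ell_1$ error $\epsilon$, with probability $2/3$, needs $\Omega(\sqrt t/\epsilon)$ quantum queries.*

The proof is in Appendix F.

## 7 DISCUSSION AND CONCLUSION

For fixed parameters in the range of Theorem 4, the cost of classical sampling via quantum access is $\tilde\Theta(\sqrt t)$. Dimension and smoothness affect the prefactor but not the exponent. When $An_L=\Omega(t)$, the linear bound in Lemma 5 of [1] is optimal. These results concern queries. They neither use nor verify the regret analysis of [1].

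The dependence on $N$ is not settled: for sampling, our bounds are $N^{1/2}$ and $N^{9/2}$. It would be interesting to know whether $\tilde O(\sqrt{Nt})$ queries suffice, and whether the cells must be known in advance.

## A RELATED WORK

Claudon *et al.* [5] construct reflections about stationary states of nonreversible chains, at a cost governed by mixing and reversibilization times. Banerjee *et al.* [6] study a perturbed cycle and show that the Chebyshev method of [4] does not extend directly. Drif [7] studies coherent state transport with oracles for powers of the transition matrix. The planning algorithms in [8, 9, 10] compute policies and values, at a cost that grows with the number of states.

The recurrence (3) and its use for extrapolating short simulations are known [11, 12]. The exact identity (10) below appears, for another choice of restart law, in [12, Appendix D]. Our contribution to this method is its stability at noise level about $t^{-1/2}$, together with the construction of restart laws for which that stability holds.

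Weighting aggregated states by an invariant measure follows Van Roy [14]. The telescoping bound in Lemma 5 is a form of the total-variance argument [15]. The cellwise reweighting in Lemma 3 resembles nonequilibrium umbrella sampling [16]. Refining an estimate until a random comparison is resolved is the idea of the series method [17]. The lower bound adapts the parity construction of [18] and uses the adversary method [19].

## B BASIC ESTIMATES AND PROOF OF LEMMA 2

For a function $v$ and $k\ge1$, write $\sigma_k^2(x)=\mathrm{Var}_{P^k(x,\cdot)}(v)$.

**Lemma 4.** *(a) If a signed measure $\xi$ has $\xi(c)\le0$ for every cell, then $\|(\xi P)_+\|_1\le\kappa\|\xi_+\|_1$. If $\bar\xi=0$, then $\|\xi P\|_1\le\kappa\|\xi\|_1$.*

*(b) For every cell, $\mathrm{Var}_{\lambda_c}(P^kv)\le4\kappa\,\lambda_c(\sigma_k^2)$.*

*(c) For $s\in[1/2,1)$, $\|G_s\mathbb 1_c\|_\infty\le8N\,(G_s\mathbb 1_c)(\star)$. In particular, $\lambda(c)\ge1/(16N\tau)$.*

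*Proof.* (a) Choose $0\le\xi'\le(-\xi)_+$ with the same cell masses as $\xi_+$. Then $\xi P\le(\xi_+-\xi')P$. The right side is a nonnegative combination, of total weight $\|\xi_+\|_1$, of differences of two rows from the same cell. Each difference has positive part of mass at most $\kappa$. For the second claim, apply the first to $\pm\xi$.

(b) For $x,x'\in c$, there are probability distributions $\psi,\phi,\phi'$ with
$$P^k(x,\cdot)=(1-\kappa)\psi+\kappa\phi,\qquad P^k(x',\cdot)=(1-\kappa)\psi+\kappa\phi' .$$
By the law of total variance, $\sigma_k^2(x)\ge\kappa(1-\kappa)|\phi(v)-\psi(v)|^2$. Hence $|P^kv(x)-\psi(v)|^2\le2\kappa\sigma_k^2(x)$, and likewise for $x'$. It follows that
$$|P^kv(x)-P^kv(x')|^2\le4\kappa(\sigma_k^2(x)+\sigma_k^2(x')).$$
Average over independent $x,x'\sim\lambda_c$ and divide by two.

(c) The first claim is immediate for $c=\{\star\}$. Otherwise let $g=G_s\mathbb 1_c\ge0$. Since $g=\mathbb 1_c+sPg$, the maximum of $g$ is attained in $c$, and $g$ varies by at most $\kappa\|g\|_\infty$ on $c$. Therefore
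$$g(\star)\ge \frac{s\,g(y_c)}{2N}\ge\frac{s(1-\kappa)\|g\|_\infty}{2N}\ge\frac{\|g\|_\infty}{8N}.$$
For the last claim, use $\|g\|_\infty\ge1$ and $1-\gamma\ge1/(2\tau)$. ∎

**Lemma 5.** *Each $q_k$ is a Hilbert space norm, and $\|Pv\|\le2\|v\|$. For $1\le k\le K$ and $|z|\le r$,*
$$\|v\|/\sqrt{6\tau}\le q_1(v)\le\dots\le q_K(v)\le\|v\|,\qquad q_{k-1}(Pv)\le2q_k(v),\tag{5}$$
$$\lambda(\sigma_k^2)\le4q_k(v)^2,\qquad\sum_c\lambda(c)\mathrm{Var}_{\lambda_c}(P^kv)\le16\kappa\,q_k(v)^2,\tag{6}$$
$$\sum_{j\ge0}r^{2j}q(P^ju)^2\le K\|u\|^2,\tag{7}$$
$$q(G_zu)^2\le\min\big\{24K\tau\|u\|^2,\ 4K\|G_zu\|_\infty\,\lambda(|u|)\big\}.\tag{8}$$

*Proof.* By definition, $\gamma\lambda P\le\lambda$. Jensen's inequality gives $\|Pv\|^2\le\|v\|^2/\gamma$, so $rP$ has norm at most $e^{-1/(6\tau)}$. This fact and the identity $q_k(v)^2=q_1(v)^2+r^2q_{k-1}(Pv)^2$ give the opening claims and (5).

Next,
$$\lambda(\sigma_k^2)=\lambda P^k(|v|^2)-\|P^kv\|^2\le\gamma^{-k}\|v\|^2-\|P^kv\|^2\le r^{-2k}q_k(v)^2 .$$
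Since $k\le\tau$, we have $r^{-2k}\le4$. Together with Lemma 4(b), this gives (6).

The sum in (7) telescopes to $\sum_{j<K}r^{2j}\|P^ju\|^2\le K\|u\|^2$.

For (8), put $v=G_zu$ and $g=\sum_{k<K}z^kP^ku$. Then $v-g=z^KP^Kv$, so
$$q(v)^2\le\|v\|^2-\|v-g\|^2\le2\lambda(|v||g|).$$
The first bound follows from $\|v\|\le12\tau\|u\|$ and $\|g\|\le K\|u\|$. The second follows from $\lambda(|g|)\le\sum_{k<K}(r/\gamma)^k\lambda(|u|)\le2K\lambda(|u|)$. ∎

*Proof of Lemma 2.* We use the following observation twice. Let $Q$ be a random positive semidefinite form on a fixed space of dimension at most $n$, with $\mathbb E\,Q(v)\le b\,q_k(v)^2$ for all $v$. Then, with probability at least $1-p$,
$$Q(v)\le(nb/p)\,q_k(v)^2\quad\text{for all }v\text{ in the space}.\tag{9}$$
This is Markov's inequality for the trace of $Q$ in a $q_k$-orthonormal basis.

Let $J_\nu$ be defined like $J$, with $\nu_c$ in place of $\rho_c$. Since $\nu_c\le3\lambda_c$, every function $f$ satisfies $\nu_c(|f-\lambda_c(f)|^2)\le3\mathrm{Var}_{\lambda_c}(f)$. Applying this to $f=Pv$ and using (6), we obtain
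$$\|(I-J_\nu)Pv\|^2\le4\sum_c\lambda(c)\mathrm{Var}_{\lambda_c}(Pv)\le64\kappa\,q_1(v)^2=\frac{q_1(v)^2}{256},$$
$$\mathbb E\|(J-J_\nu)Pv\|^2=\frac1M\sum_c\lambda(c)\mathrm{Var}_{\nu_c}(Pv)\le\frac{q_1(v)^2}M .$$

The space $\mathcal V=\mathcal U+P\mathcal U+\dots+P^{K-1}\mathcal U$ has dimension at most $NK$ and does not depend on the draws. By (9) with $p=1/(100K)$, we have $\|(J-J_\nu)Pv\|\le q_1(v)/16$ on all of $\mathcal V$. On this event,
$$\|Ev\|\le q_1(v)/8\le\|v\|/8\qquad(v\in\mathcal V).$$
Because $J$ maps into $\mathcal U$, we have $E^ku\in\mathcal V$ for $u\in\mathcal U$ and $k<K$. This proves (1) for $k\le K$.

For $k>K$, Definition 1 gives $\|Ev\|_\infty\le2\kappa\|v\|_\infty$ for every $v$. Lemma 4(c) and (5) give $\|u\|_\infty\le10\sqrt N\tau\,q(u)$ on $\mathcal U$. By the choice of $K$,
$$\|E^ku\|\le10\sqrt N\tau(2\kappa)^kq(u)\le8^{-k}q(u).$$

Finally, variance is at most the second moment about any fixed value, so
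$$\mathbb E\,\mathrm{Var}_{\rho_cP^k}(u)\le\nu_cP^k\big(|u-\lambda_cP^k(u)|^2\big)\le3\mathrm{Var}_{\lambda_cP^k}(u).$$
By the law of total variance and (6), the left side of (2) has expectation at most $3(4+16\kappa)q_k(u)^2\le13q_k(u)^2$. Apply (9) on $\mathcal U$ with $p=1/(100K^2)$ for each $k\le K$. A union bound completes the proof. ∎

## C PROOF OF THEOREM 1

### C.1 The exact equation

For $u\in\mathcal U$, iterating $P^ku=F_ku+EP^{k-1}u$ gives $P^ku=\sum_{l=0}^kE^lF_{k-l}u$. Let $B_l$ be the restriction of $JPE^{l-1}$ to $\mathcal U$. Applying $JP$ to the formula for $P^{k-1}u$ yields
$$F_k=\sum_{l=1}^kB_lF_{k-l}.\tag{10}$$
For $|z|<1$, the generating functions $F(z)=\sum_{k\ge0}z^kF_k$ and $B(z)=\sum_{l\ge1}z^lB_l$ therefore satisfy
$$F(z)=(I-B(z))^{-1},\qquad G_zu=\sum_{l\ge0}z^lE^lF(z)u .$$
By (1), $\|G_zu-F(z)u\|\le q(F(z)u)/7$. Since $q\le\|\cdot\|$, we get
$$q(F(z)u)\le2q(G_zu).\tag{11}$$
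Also $B_l=PE^{l-1}-E^l$ on $\mathcal U$, so
$$\|B_lu\|\le17\cdot8^{-l}q(u)\quad(l\ge2),\qquad\sum_{l\ge1}\|B_l\|\le3.\tag{12}$$

### C.2 Error in the fitted coefficients

Let $\Delta_k=\hat F_k-F_k$ for $k\le K$. Its rows sum to zero, so Cauchy–Schwarz and (4) give $|\Delta_ku(c)|^2\le h^2\mathrm{Var}_{\rho_cP^k}(u)$. By (2),
$$\|\Delta_ku\|\le\eta\,q_k(u),\qquad\text{where }\eta=hK\sqrt{1300N}.$$

As formal power series, $\hat F=(I-\hat B)^{-1}$. Hence $\hat B-B=(I-\hat B)(\hat F-F)(I-B)$. Comparing coefficients for $k\le K$ gives
$$\hat B_k-B_k=Y_k-\sum_{l=1}^{k-1}\hat B_lY_{k-l},\qquad Y_k=\Delta_k-\sum_{l=1}^{k-1}\Delta_{k-l}B_l .$$
Using $B_1u=Pu-Eu$ with (1), (5) and (12),
$$\|Y_ku\|\le\eta\Big(q_k(u)+q_{k-1}(Pu)+\|Eu\|+\sum_{l\ge2}\|B_lu\|\Big)\le4\eta\,q(u).$$

Suppose that $\sum_{l<k}\|\hat B_l\|\le4$. Then $\|(\hat B_k-B_k)u\|\le20\eta\,q(u)$. Since $3+20K\eta\le4$, induction establishes both bounds for all $k\le K$. Adding the tail from (12), we find that $D(z)=\hat B(z)-B(z)$ satisfies
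$$\|D(z)u\|\le\theta\,q(u)\quad(|z|\le1),\qquad\theta=20K\eta+3\cdot8^{-K}.\tag{13}$$
The choices of $h$ and $K$ give
$$\theta\sqrt{KN\tau}=O(\epsilon_0/C_0).\tag{14}$$

### C.3 Propagation of the error

By (13), (11), (8) and (14), for $|z|\le r$,
$$\|D(z)F(z)u\|\le2\theta\,q(G_zu)\le2\theta\sqrt{24K\tau}\,\|u\|\le\|u\|/2 .$$
Thus $I-\hat B=(I-DF)F^{-1}$ is invertible on this closed disc. The series $\hat F(z)$ converges there, and
$$\hat F-F=F(I-DF)^{-1}DF .$$
For $o\in\{\diamond,\star\}$, put $\Phi_o(z)^2=\sum_c|F(z)(o,c)|^2/\lambda(c)$. Cauchy–Schwarz gives
$$\big|[(\hat F(z)-F(z))u](o)\big|\le4\theta\,\Phi_o(z)\,q(G_zu).\tag{15}$$
The definition of $\lambda$ and the inequality $F_{j+1}(\star,c)\ge F_j(\diamond,c)/2$ give
$$\sum_j\gamma^jF_j(\star,c)\le2\tau\lambda(c),\qquad\sum_j\gamma^jF_j(\diamond,c)\le8\tau\lambda(c).\tag{16}$$

**Part (a).** By Parseval's identity, $r^2\le\gamma$ and (16), the mean of $\Phi_\diamond(z)^2$ on $|z|=r$ is
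$$\sum_c\sum_j\frac{r^{2j}F_j(\diamond,c)^2}{\lambda(c)}\le8N\tau .$$
By Parseval's identity and (7), the mean of $q(G_zu)^2$ is at most $K\|u\|_\infty^2$. Cauchy's coefficient formula, (15) and Cauchy–Schwarz now give
$$\big|[(\hat F_j-F_j)u](\diamond)\big|\le4r^{-j}\theta\sqrt{8KN\tau}\,\|u\|_\infty .$$
For $j\le\tau$ we have $r^{-j}\le2$. Maximize over $\|u\|_\infty\le1$ and apply (14).

**Part (b).** Cauchy–Schwarz in $j$ and (16) give
$$\Phi_\star(r)^2\le2\tau\sum_c\sum_j(r^2/\gamma)^jF_j(\star,c)\le12\tau^2 .$$
Note that $1/(3\tau)\le1-r\le1/\tau$. Lemma 4(c) gives $\|G_r\mathbb 1_c\|_\infty\le24N\tau\lambda'(c)$. Since $G_\gamma\le G_r$ entrywise, $\lambda(c)\le3\lambda'(c)$. The second bound in (8) then yields
$$q(G_r\mathbb 1_c)^2\le288KN\tau\,\lambda'(c)^2 .$$
Finally, $\lambda'(c)=(1-r)F(r)(\star,c)$. Applying (15) with $z=r$ and $u=\mathbb 1_c$ gives $|w_c-\lambda'(c)|=O(\theta\sqrt{KN\tau})\,\lambda'(c)$, and (14) finishes the proof. ∎

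## D PROOFS OF LEMMA 3 AND THEOREM 2

*Proof of Lemma 3.* Let $R(x,\cdot)=\gamma P(x,\cdot)+(1-\gamma)\mathbf e_\star$. Then $\lambda R=\lambda$. The chain $R$ has the same cell structure as $P$, so Lemma 4(a) applies to it. Put $\zeta=1/(100K)$ and $b_k=(8k+1)\zeta$, so that $b_K\le1/2$.

**Construction.** We build nonnegative measures $\nu^0,\dots,\nu^K$ with
$$|\nu^k(c)-\lambda(c)|\le b_k\lambda(c)\quad\text{for every }c.\tag{17}$$
Start with $\nu^0=\sum_cw_c\mathbf e_{y_c}$. Given $\nu^k$, let $m_c=(\nu^kR)(c)$, and obtain estimates $\tilde m_c\ge0$ with
$$|\tilde m_c-m_c|\le\zeta\sqrt{m_c\lambda(c)}.\tag{18}$$
Set $\beta=b_k+4\zeta$. Form $\nu^{k+1}$ from $\nu^kR$ cell by cell:

- If $\tilde m_c>(1+\beta)w_c$, multiply the measure on $c$ by $(1+\beta)w_c/\tilde m_c$.
- If $\tilde m_c<(1-\beta)w_c$, add mass $(1-\beta)w_c-\tilde m_c$ at $y_c$.
- Otherwise leave the cell unchanged.

Measure masses in units of $\lambda(c)$. In the first case $m_c\ge0.9$, and the new mass $(1+\beta)w_cm_c/\tilde m_c$ is within $4\zeta$ of $1+\beta$. In the other cases $m_c\le2$. The new mass is then within $4\zeta$ of $1-\beta$ in the second case, and within $4\zeta$ of $[1-\beta,1+\beta]$ in the third. This proves (17) for $k+1$. It also shows that a reduced cell keeps mass at least $(1+b_k)\lambda(c)$, and that an enlarged cell has mass at most $(1-b_k)\lambda(c)$.

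**Convergence.** Let
$$e_k=\|(\nu^k-(1+b_k)\lambda)_+\|_1+\|((1-b_k)\lambda-\nu^k)_+\|_1 .$$
This is the $\ell_1$ distance from $\nu^k$ to the set of measures lying pointwise between $(1-b_k)\lambda$ and $(1+b_k)\lambda$. By (17) and Lemma 4(a), the distance from $\nu^kR$ to the same set is at most $\kappa e_k$. By the preceding paragraph, the mass changed in a cell is at most that cell's contribution to this distance. Hence $e_{k+1}\le2\kappa e_k$.

Since $e_0\le3$, the measure $\nu^K$ is within $3(2\kappa)^K$ of a measure $\nu$ with $\lambda/2\le\nu\le3\lambda/2$. Its conditional laws satisfy $\nu_c\le3\lambda_c$.

Draw $M$ states from each $\nu^K(\cdot\,|\,c)$. By Lemma 4(c), these can be coupled with independent draws from the $\nu_c$, except with probability $O(N^2M\tau(2\kappa)^K)\le1/(100K)$. Lemma 2 applies to the coupled draws.

**Cost.** A procedure with at most $k$ transitions outputs each state $x$ with probability $\nu^k(x)/(2k+2)$, and otherwise fails. This is clear for $k=0$. For the next procedure, with probability $(k+1)/(k+2)$, run the previous one, take a step of $R$, and accept with the reduction factor of the resulting cell. With the remaining probability, draw from half the added measure, which has total mass at most one.

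Since $\lambda(c)\ge1/(16N\tau)$, Fact 1(a) gives each of the $NK$ estimates (18) with $\tilde O(\sqrt{N\tau})$ queries. By (17), Fact 1(b) gives each of the $NM$ conditional draws at the same cost. Make the total failure probability of these calls at most $1/(100K)$. The stated cost and success probability follow. ∎

*Proof of Theorem 2.* In Line 1, simulate from $\star$ for a geometric number of steps, truncated at $K^2$. Truncation changes $\lambda$ by at most $e^{-K}$ in total variation. Since $\lambda(c)\ge1/(16NK)$, Fact 1(a) gives all the required estimates with $\tilde O(N^{3/2})$ queries and failure probability at most $1/10$.

In Line 3, the laws $\rho_c$ are stored explicitly, so a trial for $F_k(c,c')$ costs $O(K)$ queries. For a row $f$ of $F_k$, apply Fact 1(a) to each entry with $\xi=h/(4\sqrt N)$. The result $\tilde f$ satisfies $\sum(\tilde f-f)^2/f\le h^2/16$, and its sum $Z$ satisfies $|Z-1|\le h/4$. The identity
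$$\tilde f/Z-f=\big((\tilde f-f)+(1-Z)f\big)/Z$$
shows that $\tilde f/Z$ satisfies (4). There are $KN^2$ entries. Line 3 thus costs $\tilde O(N^{7/2}\sqrt\tau/\epsilon)$ queries, with failure probability at most $1/(20K)$.

There are at most $K$ scales. By induction using Lemma 3 and Theorem 1, the algorithm succeeds with probability at least $4/5$. A run that encounters invalid intermediate data is aborted, so the query bound always holds.

To amplify, make $O(\log\frac1\delta)$ independent runs with error $\epsilon/3$. For each $j$, return an estimate that is within $2\epsilon/3$ of more than half of the estimates. If most runs succeed, all these answers have error at most $\epsilon$. ∎

## E PROOF OF THEOREM 3

Let $n=\lceil\log_2(4/\epsilon)\rceil$. If $t\le n$, simulate directly. Otherwise put $a_k=\bar\mu_{t-n+k}$ for $0\le k\le n$.

### E.1 An ideal sampler

For probability vectors $a,m$ on cells, define a transition matrix $W_{a,m}$ as follows. A state in cell $c$ is kept with probability $\min\{1,a(c)/m(c)\}$, interpreted as one if $m(c)=0$. Otherwise it is replaced by an anchor $y_{c'}$, chosen with probability proportional to $(a(c')-m(c'))_+$.

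For a probability distribution $\psi$, let $\Psi_a(\psi)=\psi W_{a,\bar\psi}$. This map scales down cells with too much mass and adds the missing mass of the other cells at their anchors. The result has cell masses $a$, and
$$\|\Psi_a(\psi)-\psi\|_1=\|a-\bar\psi\|_1,\qquad\|\Psi_a(\psi)-\Psi_{a'}(\psi)\|_1=\|a-a'\|_1,\tag{19}$$
$$\|\Psi_a(\psi)-\Psi_a(\psi')\|_1\le3\|\psi-\psi'\|_1.\tag{20}$$
For (20), note that on each cell the scaling is a radial retraction onto a ball, which is 2-Lipschitz, and the added mass is 1-Lipschitz.

Define
$$\phi_0=\sum_ca_0(c)\mathbf e_{y_c},\qquad m_k=\overline{\phi_{k-1}P},\qquad\phi_k=\phi_{k-1}PW_{a_k,m_k}.$$
The measures $\phi_k$ and $\mu_{t-n+k}$ have the same cell masses. By Lemma 4(a) and (19), their distance is multiplied by at most $2\kappa$ in each step. So $\phi_n$ is within $\epsilon/4$ of $\mu_t$ in total variation.

### E.2 Estimating its parameters

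Fix $\xi>0$. By Theorem 2 and projection onto the simplex, we obtain probability vectors $\hat a_k$ with $\|\hat a_k-a_k\|_1\le\xi$. Start from $\hat\phi_0=\sum_c\hat a_0(c)\mathbf e_{y_c}$. For $k=1,\dots,n$, use Fact 1(a) to find a probability vector $\hat m_k$ within $\xi$ of $\overline{\hat\phi_{k-1}P}$. Then set $\hat\phi_k=\hat\phi_{k-1}PW_{\hat a_k,\hat m_k}$.

Let $\psi=\hat\phi_{k-1}P$ and $\chi_k=\Psi_{a_k}(\psi)$, with $\chi_0=\phi_0$. The measure $\psi'=\Psi_{\hat m_k}(\psi)$ is within $\xi$ of $\psi$, and $\psi'W_{\hat a_k,\hat m_k}=\Psi_{\hat a_k}(\psi')$. Hence (19) and (20) give
$$\|\hat\phi_k-\chi_k\|_1\le\xi+3\xi+\xi=5\xi .$$
The measures $\chi_k$ and $\phi_k$ have the same cell masses. Writing $g_k=\|\chi_k-\phi_k\|_1$, we get
$$\|\hat\phi_kP-\phi_kP\|_1\le5\xi+\kappa g_k,\qquad g_{k+1}\le3(5\xi+\kappa g_k).$$
Thus $g_k\le16\xi$ and $\|\hat m_k-m_k\|_1\le7\xi$ for all $k$.

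Call this computation *level $\ell$* when $\xi=2^{-\ell}/7$. It estimates all $a_k$ and $m_k$ to error $2^{-\ell}$ with $\tilde O(2^\ell N^{7/2}\sqrt t)$ queries. We use only the levels
$$1\le\ell\le\ell_*=\lceil\log_2(100nN/\epsilon)\rceil,$$
and give each a failure probability of at most $\epsilon/(4\ell_*)$.

### E.3 Refining on demand

Order the cells, and drive each decision of the ideal sampler by a fresh uniform variable $U\in[0,1]$. The decisions are determined by the signs of the following numbers.

1. The initial cell uses $U-\sum_{c'\le c}a_0(c')$, for all $c$.
2. Keeping the state at step $k$ uses $Um_k(c)-a_k(c)$, where $c$ is the current cell.
3. Choosing a replacement uses $U\Gamma_k-\sum_{c'\le c}(a_k(c')-m_k(c'))_+$ for all $c$, where $\Gamma_k=\|(a_k-m_k)_+\|_1$.

A successful level $\ell$ determines each number to within $2^{1-\ell}$. Our algorithm starts at level 1. It accepts a sign when the estimate has absolute value greater than $2^{1-\ell}$, and otherwise computes the next level. If level $\ell_*$ is insufficient, it outputs an arbitrary anchor.

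For the analysis, draw the outcomes of all levels in advance. They are all successful except with probability $\epsilon/4$. In that case the algorithm follows the ideal run. It goes beyond level $\ell$ only if some number encountered on that run has absolute value at most $2^{2-\ell}$.

For each decision, this has probability at most $N2^{3-\ell}$. The bound is immediate for type 1. For type 2, the current cell is $c$ with probability $m_k(c)$, and the conditional probability is at most $2^{3-\ell}/m_k(c)$. For type 3, a replacement occurs with probability $\Gamma_k$, and the conditional probability is at most $N2^{3-\ell}/\Gamma_k$.

The probability of going beyond level $\ell$ is therefore at most $24nN2^{-\ell}$. At $\ell=\ell_*$ this is at most $\epsilon/4$, so the total error is at most $3\epsilon/4$. The expected number of queries is at most
$$\tilde O(N^{7/2}\sqrt t)\Big(\sum_{\ell\le\ell_*}nN2^{-\ell}\cdot2^\ell+\epsilon\,2^{\ell_*}\Big)=N^{9/2}\sqrt t\,\mathrm{polylog}(Nt/\epsilon),$$
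where the second term covers the event that some level fails. ∎

## F PROOF OF THEOREM 4

**The instances.** Let the policy play $a$ at $x_{g,a}$, and any action elsewhere. Given $n$ with $2(n+1)\le An_L$, label $2(n+1)$ of these points by pairs $(i,b)$ with $0\le i\le n$ and $b\in\{0,1\}$. The start state is $(0,0)$.

For $\omega\in\{0,1\}^n$ and $\beta\in(0,1]$, define a chain $P_\omega$ on the points $x_{g,a}$. For $i<n$, it moves from $(i,b)$ to $(i+1,b\oplus\omega_{i+1})$ with probability $\beta$, and otherwise stays. All other points are absorbing. Extend it to an MDP by
$$\varphi_{g,a}(x)=\big(1-\tfrac L4|x-x_{g,a}|^\alpha\big)_+,$$
$$p_\omega(\cdot|x,a)=\sum_g\varphi_{g,a}(x)P_\omega(x_{g,a},\cdot)+\Big(1-\sum_g\varphi_{g,a}(x)\Big)\mathbf e_\bot .$$
For fixed $x$ and $a$, at most one $\varphi_{g,a}(x)$ is nonzero. Each of these functions is $(L/4,\alpha)$-Hölder, so
$$\|p_\omega(\cdot|x,a)-p_\omega(\cdot|x',a)\|_1\le2\sum_g|\varphi_{g,a}(x)-\varphi_{g,a}(x')|\le L|x-x'|^\alpha .$$
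Thus Assumption 1 holds, and the policy induces the chain $P_\omega$.

**The oracle.** The oracle is block diagonal in $(s,a)$. If all $\varphi_{g,a}(s)$ vanish, the block is a fixed unitary preparing $|\bot\rangle$. Otherwise let $\varphi=\varphi_{g,a}(s)>0$, and first apply a fixed unitary preparing $\sqrt\varphi\,|x_{g,a}\rangle+\sqrt{1-\varphi}\,|\bot\rangle$. If $x_{g,a}$ has label $(i,b)$ with $i<n$, then also rotate by $\arcsin\sqrt\beta$ from $|i,b\rangle$ towards $|i+1,b\oplus\omega_{i+1}\rangle$.

This oracle has no garbage, and each rotation is within $\sqrt{2\beta}$ of the identity. Each block depends on at most one bit of $\omega$. Let $\Pi_i$ project onto the blocks that depend on $\omega_i$.

**Part (a).** Take $n=\min\{\lfloor An_L/2\rfloor-1,\lfloor t/10\rfloor\}$ and $\beta=10n/t$. The expected time to reach level $n$ is $t/10$. By Markov's inequality, the state at time $t$ is $(n,\omega_1\oplus\dots\oplus\omega_n)$ with probability at least $0.9$.

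Stop a given sampler at twenty times its worst-case expected cost. It then computes the parity of $\omega$ with probability at least $0.8$. Defer all measurements, let $|\psi_\omega\rangle$ be the algorithm's state, and let $\omega^i$ be $\omega$ with bit $i$ flipped. Consider
$$\Xi=\sum_\omega\sum_{i=1}^n|\langle\psi_\omega|\psi_{\omega^i}\rangle| .$$
Initially $\Xi=n2^n$. At the end, each term is at most $2\sqrt{0.8\cdot0.2}=0.8$. One query, including an inverse or controlled query, changes $\Xi$ by at most
$$2\sqrt{2\beta}\sum_{\omega,i}\|\Pi_i\psi_\omega\|_2\,\|\Pi_i\psi_{\omega^i}\|_2\le2\sqrt{2\beta}\sum_{\omega,i}\|\Pi_i\psi_\omega\|_2^2\le2\sqrt{2\beta}\,2^n .$$
Hence $\Omega(n/\sqrt\beta)=\Omega(\sqrt{nt})$ queries are necessary, which proves (a).

**Part (b).** Take $n=1$ and $\beta=10/t$. As above, a truncated sampler determines $\omega_1$ with probability at least $0.8$. The answers to any classical query on the two instances can be coupled to differ with probability at most $\beta$. So $\Omega(1/\beta)=\Omega(t)$ queries are necessary.

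**Part (c).** Take $n=1$, fix $\omega$, and compare $\beta=1/t$ with $\beta=(1+20\epsilon)/t$. The two reachable states lie in different cells, because their transition laws are at total variation distance $1-\beta>\kappa$. The probability $(1-\beta)^t$ of remaining at the start differs by more than $2\epsilon$ between the instances. An estimator therefore distinguishes them with probability at least $2/3$.

The two oracles differ in norm by $O(\epsilon/\sqrt t)$, so each query increases the distance between the algorithm's states by at most that amount. Thus $\Omega(\sqrt t/\epsilon)$ queries are necessary. ∎
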